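# Can inverse probability weights balance distributions, balance means, and keep propensity scores bounded?

Claude

*Autonomous unpublished manuscript*

## Abstract

Three properties are desirable in inverse probability weights: they should minimize Kullback–Leibler imbalance over the model, match covariate means exactly, and imply propensity scores no larger than one. Katsumata (2024) observes that three leading methods each have only two. I characterize, for bounded covariates, the models whose population fits have all three whatever the true propensity score. Any such model contains every continuous log-concave propensity score, so a Lipschitz parametrization needs as many parameters as the covariates have support points. Conversely, the log-concave model has all three properties. Its sample version is a convex program that is solvable whenever any bounded, mean-balancing weights exist. Under overlap, and for a covariate density bounded above and below on a cube, the resulting estimator is doubly robust. With at most three covariates, it is also efficient under curvature and smoothness conditions.

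**Keywords:** convex order; covariate balance; inverse probability weighting; Kullback–Leibler divergence; log-concavity

## 1. Introduction

Inverse probability weighting (IPW) corrects for missing outcomes by reweighting the units whose outcomes are observed. The propensity score model behind the weights is usually wrong, so researchers look for properties that survive misspecification.

Katsumata (2024, Table 1) compares methods by three such properties. *Distribution balancing* means that the weights minimize, over the model, the Kullback–Leibler (KL) divergence between the target and weighted covariate distributions. *Mean balancing* means that the covariate means agree exactly. *Boundedness* means that the implied propensity scores do not exceed one. The distribution balancing weighting (DBW) proposed in that paper lacks the second property. Calibrated weighting (Tan, 2020) lacks the first, and entropy balancing (Hainmueller, 2012) lacks the third.

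In this paper, I ask whether any model has all three. For generalized linear models, the answer follows from the correspondence between link functions and balancing losses (Zhao, 2019; Wang and Zubizarreta, 2020): the KL loss is paired with the exponential link, which is unbounded. That correspondence leaves open additive models, mixtures, neural networks, and every other class.

For bounded covariates, I show that the answer is log-concavity. Any model whose population fits always have the three properties contains every continuous log-concave propensity score (proposition 2), and the log-concave model has the three properties (proposition 3). It is therefore the smallest closed model that has them. The necessity result assumes nothing about the form of the model. It follows from a description of all such models (proposition 1), and it extends to approximate balance and to the least squares loss (proposition 4).

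The characterization leads to an estimator with three useful features. First, it solves a convex program, and it exists whenever bounded, mean-balancing weights exist (proposition 5). Second, under overlap and a regular covariate density on a cube, its imbalance is asymptotically no larger than that of any logistic, probit, or entropy balancing fit on the same covariates (proposition 6). Third, in the same setting it is doubly robust without an outcome regression. It is also efficient, with no tuning parameter, for at most three covariates, a strongly log-concave propensity score, and a smooth outcome mean (proposition 7). I show that this dimension restriction cannot be removed for the estimator.

## 2. A numerical example

Let $X$ be uniform on $\{-1,0,1\}$, with response probabilities $\pi=(0.9,0.9,0.1)$. Table 1 reports the population weights $v$ of each method, using an intercept and $X$. The DBW row is computed numerically, and the other rows have closed forms.

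**Table 1.** Population weights and their imbalance

| Method | $v(-1)$ | $v(0)$ | $v(1)$ | KL imbalance | $\mathbb E[\pi v-1]$ | $\mathbb E[(\pi v-1)X]$ |
|---|---|---|---|---|---|---|
| Logistic DBW | 1.001 | 1.114 | 9.998 | 0.0017 | −0.032 | 0.033 |
| Calibrated weighting | 1.012 | 1.310 | 9.106 | 0.0076 | 0 | 0 |
| Entropy balancing | 0.667 | 2 | 6 | 0.1446 | 0 | 0 |
| Log-concave model | 1.111 | 1.111 | 10 | 0 | 0 | 0 |

The DBW misses the means. Calibrated weighting matches them, but has about four times the smallest KL imbalance in its own model. Entropy balancing implies a probability of 1.5. The true score is log-concave, so the last method recovers it.

### 2.1 Intuition: tilting and truncating

Two moves reduce KL imbalance. If a weight is below one, we can raise it to one. If the means are unbalanced, we can multiply the weights by $e^{\ell(x)}$ for a suitable affine function $\ell$. Each move can spoil what the other achieved, and each truncation puts a kink in the log weights.

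Alternating the moves produces maxima of affine functions, and hence convex log weights. Section 3 shows that a model with the three properties has to admit both moves. In particular, every such model reproduces the last row of Table 1.

## 3. Proposed methodology

### 3.1 Setup

The units $(Y_i,R_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed. The outcome is observed for respondents ($R=1$), and $Y\perp\!\!\!\perp R\mid X$. The target is $\mu=\mathbb E[Y]$. The covariates have distribution $P$ on a compact convex set $\mathcal X\subset\mathbb R^d$, and the propensity score $\pi(x)=\Pr(R=1\mid X=x)$ lies in $(0,1)$.

I write $\|\cdot\|$ for the supremum norm on $\mathcal X$, $y_\pm=\max(\pm y,0)$, and $q(x)=|x|^2/2$. The letter $\ell$ always denotes an affine function.

It is convenient to work with log weights. A *truth* is a function $\sigma=-\log\pi>0$ in $L^1(P)$, and a *model* is any set $\mathcal S\subset L^1(P)$. The generalized KL divergence between $P$ and the weighted distribution $\pi e^sP$ is

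$$K(\sigma,s)=\mathbb E[\phi(s-\sigma)],\qquad \phi(y)=e^y-1-y.$$

Up to a constant, this is the expected DBW loss $\mathbb E[Re^s-s]$. Since $\phi$ decreases on $(-\infty,0]$,

$$K(\sigma,s_+)\le K(\sigma,s).\tag{1}$$

A model *has the three properties* if, for every truth $\sigma$, some $s_\sigma\in\mathcal S$ satisfies the following.

- **(D)** $s_\sigma$ minimizes $K(\sigma,\cdot)$ over $\mathcal S$.
- **(M)** $\mathbb E[(\pi e^{s_\sigma}-1)\ell]=0$ for every $\ell$.
- **(B)** $s_\sigma\ge0$.

For $\delta\ge0$, condition **(M$_\delta$)** relaxes (M) to $|\mathbb E[(\pi e^{s_\sigma}-1)\ell]|\le\delta\|\ell\|$. The misspecification error is $V(\sigma)=K(\sigma,s_\sigma)$.

### 3.2 What the three properties require

The key observation is that, under the three properties, tilting and truncating the *truth* cannot increase the misspecification error.

**Lemma 1.** Suppose that (D), (M$_\delta$), and (B) hold. For every nonnegative $g\in L^1(P)$, every $\ell$, and every $\epsilon>0$,

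$$V\big(\epsilon+(g+\ell)_+\big)\le V(\epsilon+g)+(\delta+\epsilon)\|\ell\|.$$

*Proof.* Take truths $\sigma$ and $\sigma+\Delta$ with $\|\Delta\|\le1$, and put $u=e^{s_\sigma-\sigma}$. Condition (M$_\delta$) gives $\mathbb E[u]\le1+\delta$. By (D), and because $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\begin{aligned}V(\sigma+\Delta)\le K(\sigma+\Delta,s_\sigma)&=V(\sigma)+\mathbb E[u(e^{-\Delta}-1)+\Delta]\\&\le V(\sigma)+\mathbb E[(1-u)\Delta]+(1+\delta)\|\Delta\|^2.\end{aligned}\tag{2}$$

For small $h>0$, apply this with $\sigma=\epsilon+g$ and

$$\Delta=(g+h\ell)_+-g=h\ell+(g+h\ell)_-.$$

Both $|\Delta|$ and $(g+h\ell)_-$ are at most $h\|\ell\|$. Wherever $(g+h\ell)_->0$, we have $g<h\|\ell\|$, so (B) gives $1-u\le1-e^{-\sigma}\le\epsilon+h\|\ell\|$. Applying (M$_\delta$) to the term $h\ell$,

$$\mathbb E[(1-u)\Delta]\le(\delta+\epsilon)h\|\ell\|+h^2\|\ell\|^2.\tag{3}$$

One step of size $h$ thus increases $V$ by at most $(\delta+\epsilon)h\|\ell\|+(2+\delta)h^2\|\ell\|^2$.

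For $g\ge0$ and $t\ge0$, we have $((g+t\ell)_++h\ell)_+=(g+(t+h)\ell)_+$. Take $N$ steps of size $1/N$ and let $N\to\infty$. □

**Proposition 1** (Characterization): Let $\mathcal S$ be a closed set of nonnegative functions in $L^1(P)$. If $\mathcal S$ has the three properties, then

$$(s+\ell)_+\in\mathcal S\quad\text{for all }s\in\mathcal S\text{ and all }\ell.\tag{4}$$

Conversely, under (4), every minimizer of $K(\sigma,\cdot)$ over $\mathcal S$ with a finite value satisfies (M).

*Proof.* For $s\in\mathcal S$, we have $V(\epsilon+s)\le\phi(-\epsilon)$. Lemma 1 then gives $V(\epsilon+(s+\ell)_+)\to0$ as $\epsilon\to0$. Since $\phi(y)\ge\min(y^2,|y|)/3$, the corresponding fits converge to $(s+\ell)_+$ in $L^1(P)$. This proves (4).

Conversely, if $s$ is a minimizer, then (4) and (1) give

$$K(\sigma,s)\le K(\sigma,(s+t\ell)_+)\le K(\sigma,s+t\ell)$$

for all real $t$. The derivative of the last expression at $t=0$ is $\mathbb E[(\pi e^s-1)\ell]$, and it must vanish. □

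The next result does not require the model to be closed.

**Proposition 2** (Necessity of log-concavity): A model with the three properties contains every positive, continuous, convex function on $\mathcal X$. More generally, under (D), (M$_\delta$), and (B), every positive $\sigma=\max(\ell_1,\dots,\ell_k)$ satisfies

$$V(\sigma)\le\delta\Big(1+\|\ell_k\|+\sum_{j<k}\|\ell_j-\ell_{j+1}\|\Big).\tag{5}$$

*Proof.* Take $0<\epsilon<\min_{\mathcal X}\sigma$. For the constant truth $\epsilon$, conditions (M$_\delta$) and (B) give

$$V(\epsilon)=\mathbb E[e^{s_\epsilon-\epsilon}-1]-\mathbb E[s_\epsilon]+\epsilon\le\delta+\epsilon.$$

Set $\ell_{k+1}=\epsilon$, $g_0=0$, and $g_j=(g_{j-1}+\ell_j-\ell_{j+1})_+$. By induction,

$$g_j=\max(\ell_1,\dots,\ell_{j+1})-\ell_{j+1},$$

so $\epsilon+g_k=\sigma$. Applying lemma 1 $k$ times and letting $\epsilon\to0$ proves (5).

Now let $\delta=0$. Any positive, continuous, convex $\sigma$ is a uniform limit of positive finite maxima of affine functions, at which $V=0$. Inequality (2) shows that changing the truth by $\Delta$ increases $V$ by at most $2\|\Delta\|+\|\Delta\|^2$. Hence $V(\sigma)=0$, which means that $s_\sigma=\sigma$ almost surely. □

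**Corollary** (No parsimonious model): Suppose that $\{s_\beta:\beta\in B\subset\mathbb R^p\}$ has the three properties and that $\beta\mapsto s_\beta$ is locally Lipschitz into $L^1(P)$. Then $P$ has at most $p$ support points.

*Proof.* Suppose that there are $p+1$ support points. Interpolation at these points gives polynomials $h_0,\dots,h_p$ that are linearly independent in $L^1(P)$. For all small $t$, the function $1+q+\sum_jt_jh_j$ is positive and convex on $\mathcal X$. By proposition 2, the model contains a set of Hausdorff dimension $p+1$. A locally Lipschitz image of a subset of $\mathbb R^p$ has dimension at most $p$, a contradiction. □

With a continuous covariate, the corollary excludes every such parametric model. With $d$ binary covariates and no empty cell, it requires $2^d$ parameters, the same number as full stratification.

The proof of proposition 2 uses the three properties only at continuous log-concave truths. It does use truths arbitrarily close to $\pi=1$. If the true score is known to lie in a narrow band, entropy balancing may never violate the bound.

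### 3.3 Log-concave distribution balancing

Let $\mathcal C$ be the $L^1(P)$ closure of the nonnegative continuous convex functions. I call it the log-concave model. It includes the logistic, probit, and complementary log-log models, whose inverse links are log-concave.

**Proposition 3** (Sufficiency of log-concavity): For every truth $\sigma$, the function $K(\sigma,\cdot)$ has a unique minimizer $s_\sigma$ over $\mathcal C$, and

$$\mathbb E[(\pi e^{s_\sigma}-1)g]\ge0\quad\text{for every continuous convex }g.\tag{6}$$

Consequently, $\mathcal C$ has the three properties and is contained in every closed model that has them.

*Proof.* The infimum is finite because $K(\sigma,0)<\infty$. The integrand has second derivative $\pi e^s\ge\pi$ on $s\ge0$, so

$$K(\sigma,s)+K(\sigma,s')-2K\big(\sigma,\tfrac{s+s'}2\big)\ge\tfrac14\mathbb E[\pi(s-s')^2].$$

Since $\mathcal C$ is convex, this gives uniqueness. It also shows that a minimizing sequence $s_j$ is Cauchy in $L^2(\pi P)$, and hence converges in probability.

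Next, $0\le s_j\le\sigma+(s_j-\sigma)_+$ and $\mathbb E[(s_j-\sigma)_+^2]\le2K(\sigma,s_j)$. The sequence is therefore uniformly integrable and converges in $L^1(P)$. Its limit lies in $\mathcal C$ and is a minimizer by Fatou's lemma.

For $t>0$, we have $(s_\sigma+tg)_+\in\mathcal C$, so (1) gives $K(\sigma,s_\sigma)\le K(\sigma,s_\sigma+tg)$. Differentiating at zero proves (6), and $g=\pm\ell$ gives (M). Minimality follows from proposition 2. □

Inequality (6) also signs the bias. If the outcome mean is continuous and convex in the covariates, these population weights cannot underestimate $\mu$, however wrong the model is.

### 3.4 Other loss functions

The obstruction is not peculiar to the KL loss. For $a>0$ and a weight function $v$, define

$$D_a(\pi,v)=\mathbb E[b],\qquad b=\int_{1/\pi}^{v}(\pi t-1)t^{a-1}\,dt\ge0.$$

The value $a=0$ would give $K$. The value $a=1$ gives $\mathbb E[\pi(v-1/\pi)^2]/2$, the excess risk in Riesz regression (Chernozhukov *et al.*, 2021).

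**Proposition 4** (Power losses): Consider a set of weight functions $v\ge1$ that includes the constant one. Suppose that, for every continuous $\pi$, some minimizer of $D_a(\pi,\cdot)$ over this set balances the means. Then the set contains, up to $P$-null sets, every continuous $v>1$ for which $v^a$ is convex.

*Proof.* Index the truth by $\theta=(\pi^{-a}-1)/a>0$. Let $v$ be the balancing minimizer, $V_a(\theta)$ the minimum, and $u=\pi v$. Let $\pi'$ correspond to $\theta+\Delta$. The constants below depend only on $a$ and an upper bound for the indices. Splitting the integral at $1/\pi$ gives

$$D_a(\pi',v)=D_a(\pi,v)+D_a(\pi',1/\pi)+\mathbb E\Big[(\pi'-\pi)\int_{1/\pi}^vt^a\,dt\Big].$$

Here $D_a(\pi',1/\pi)=O(\|\Delta\|^2)$ and $\pi'-\pi=-\pi^{1+a}\Delta+O(\Delta^2)$. For $t\ge1$, we have $|t^a-\pi^{-a}|\le C|\pi t-1|t^{a-1}$, so the last integral equals $\pi^{-1-a}(u-1)+O(b)$. Since $\mathbb E[u]=1$,

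$$V_a(\theta+\Delta)\le(1+C\|\Delta\|)V_a(\theta)+\mathbb E[(1-u)\Delta]+C\|\Delta\|^2.\tag{7}$$

Because $1-u\le1-\pi\le\theta$, inequality (3) holds with $\delta=0$ when $\theta=\epsilon+g$. Iterating (7) as in lemma 1 gives, for continuous $g\ge0$,

$$V_a(\epsilon+(g+\ell)_+)\le e^{C\|\ell\|}\{V_a(\epsilon+g)+\epsilon\|\ell\|\}.$$

Comparison with the constant weight one shows that $V_a(\epsilon)\to0$ as $\epsilon\to0$. The recursion in proposition 2 now gives $V_a=0$ at positive finite maxima of affine functions. Inequality (7) extends this to every positive, continuous, convex $\theta$. □

### 3.5 Comparison with the existing methodologies

Table 2 adds the log-concave model to the comparison in Katsumata (2024).

**Table 2.** Properties of the population fits

| Method | Distribution balancing | Mean balancing | Bounded | Parametric |
|---|---|---|---|---|
| Logistic DBW | ✓ | | ✓ | ✓ |
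| Calibrated weighting | | ✓ | ✓ | ✓ |
| Entropy balancing | ✓ | ✓ | | ✓ |
| Log-concave DBW | ✓ | ✓ | ✓ | |

Two familiar remedies are consistent with the corollary. Range-restricted calibration (Deville and Särndal, 1992) secures (M) and (B) by changing the loss. Regression adjustment of the DBW (Katsumata, 2024, Section 4.3) secures (M) after fitting. Neither is constructed to minimize KL imbalance over the weights that it can return.

Several ingredients come from elsewhere. The perturbation argument behind (6) parallels the one by which Dümbgen *et al.* (2011) show that log-concave density approximation preserves the mean. Lemma 1 is in the spirit of criteria for flow-invariant sets (Brezis, 1970). I know of no earlier result in which balance requirements force a shape constraint.

The closest statistical work is Liu and Qin (2022), who obtain tuning-free weighting and matching from a monotone single-index propensity score. The model here needs no index. Sieve methods attain efficiency in higher dimensions, with additional smoothness and tuning (Hirano *et al.*, 2003; Chan *et al.*, 2016). The corollary applies to each of their finite-dimensional models.

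## 4. Estimation and inference

### 4.1 Pooling and estimation

Let $P_n$ denote the sample average and $H$ the convex hull of the respondents' covariates. Suppose that both groups are nonempty, and let $\bar X_0$ be the nonrespondents' mean. Weights $v_i\ge1$ balance the means exactly when

$$\sum_iR_i(v_i-1)(1,X_i)=\sum_i(1-R_i)(1,X_i).$$

Such weights exist if and only if $\bar X_0\in H$.

The sample loss $P_n[Re^s-s]$ needs one modification. If a nonrespondent lies outside $H$, a separating function $s=t\ell_+$ sends the loss to $-\infty$. I therefore pool these units in a way that preserves the mean.

Let $\mathcal O$ and $\mathcal I$ index the nonrespondents outside and inside $H$. If $\mathcal O$ is empty, let $\nu$ be the empirical covariate distribution. Otherwise, put

$$z_t=\frac{\sum_{j\in\mathcal O}X_j+t\sum_{j\in\mathcal I}X_j}{|\mathcal O|+t|\mathcal I|},$$

and take the smallest $t\in[0,1]$ with $z_t\in H$. This value exists if $z_1=\bar X_0\in H$. Writing $\delta_x$ for a point mass, define

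$$n\nu=\sum_iR_i\delta_{X_i}+(1-t)\sum_{j\in\mathcal I}\delta_{X_j}+(|\mathcal O|+t|\mathcal I|)\delta_{z_t}.$$

This is a probability measure on $H$ with the same mean as the full sample.

For $\kappa\ge0$, let $\mathcal C_\kappa$ consist of the continuous functions $s$ for which $s+\kappa q$ is convex. The choice $\kappa=0$ gives log-concave DBW, and a positive $\kappa$ allows some curvature in the opposite direction. The estimator is

$$\hat s\in\operatorname*{argmin}_{s\in\mathcal C_\kappa}L_n(s),\qquad L_n(s)=P_n[Re^s]-\nu(s),\tag{8}$$

with $\hat w_i=e^{\hat s(X_i)}$ and $\hat\mu=P_n[R\hat wY]$. The remaining imbalance in a function $g$ is denoted by $T(g)=P_n[R\hat wg]-\nu(g)$.

**Proposition 5** (Finite sample properties): If $\bar X_0\in H$, then (8) has a nonnegative solution, and the respondents' weights are unique. They satisfy $1\le\hat w_i\le n$ and balance the full-sample means exactly. Moreover,

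$$T(g)\ge0\ \text{ for all continuous convex }g,\qquad T(\hat s+\kappa q)=0.\tag{9}$$

*Proof.* The loss depends only on the values $s_j$ at the support points $x_j$ of $\nu$. As in convex regression (Seijo and Sen, 2011), these values are feasible exactly when there are vectors $\gamma_j$ with

$$s_k+\kappa q(x_k)\ge s_j+\kappa q(x_j)+\gamma_j^\top(x_k-x_j)\quad\text{for all }j,k.\tag{10}$$

The feasible values therefore form a closed polyhedron.

The class is closed under truncation because $s_++\kappa q=\max(s+\kappa q,\kappa q)$. Also, $L_n(s_+)\le L_n(s)$, because $\nu$ gives each respondent mass at least $1/n$ and $e^s-s$ is minimized at zero. We may thus assume that $s\ge0$.

Let $M$ be the largest value of $s$ at a respondent. Convexity gives

$$0\le s\le s+\kappa q\le M+\kappa\|q\|\quad\text{on }H,\tag{11}$$

so $L_n(s)\ge e^M/n-M-\kappa\|q\|$. The sublevel sets are compact, and a minimizer exists. Strict convexity of the exponential gives uniqueness at the respondents.

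Differentiating along $\hat s+tg$ for $t\ge0$, and along $\hat s+t(\hat s+\kappa q)$ for $t\ge-1$, gives (9). Taking $g=\pm\ell$ gives mean balance. In particular, the weights sum to $n$. □

From now on, $\hat s$ is a nonnegative solution.

### 4.2 Algorithm and dual form

By (10), the estimator minimizes a smooth convex function of at most $n(d+1)$ variables under at most $n^2$ linear constraints.

It also has a dual description. The weights minimize $P_n[Rv(\log v+\kappa q)]$ over all $v\ge0$ such that $P_n[Rvg]\ge\nu(g)$ for every continuous convex $g$. Indeed, any such $v$ has $P_n[Rv]=1$, so Jensen's inequality gives

$$P_n[Rv(\log v+\kappa q)]=P_n[Rv\log(v/\hat w)]+P_n[Rv(\hat s+\kappa q)]\ge\nu(\hat s+\kappa q).$$

By (9), $\hat w$ is feasible and attains equality.

By Strassen (1965), the constraint says that each target point can be written exactly as a convex combination of respondents, with $v_i$ the total use of respondent $i$. For $\kappa=0$, the estimator thus has maximum entropy among all weights obtained by giving every target point an exact synthetic control. Related constructions choose the combinations unit by unit (Abadie and L'Hour, 2021) or fix the total weights in advance (Hur and Liang, 2024).

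### 4.3 Imbalance under misspecification

Mean balance and boundedness are exact in the sample. Distribution balancing relative to the true weights is an asymptotic property, for which I use the following conditions.

**Assumption 1.** The dimension $d$ is fixed and $\mathcal X=[0,1]^d$. The covariate density lies between $1/A$ and $A$, $\pi\ge\rho>0$, and $\mathbb E[Y^2\mid X]\le A$. The deterministic sequence $\kappa=\kappa_n$ lies in $[0,\log n]$.

Let $w=1/\pi$, and define

$$K_n(s)=P_n[Rw\,\phi(s-\sigma)],\qquad \|g\|_R^2=P_n[Rg^2],\qquad r_n=n^{-4/(d+4)}+n^{-2/d}.$$

Here $K_n$ is the sample KL divergence between the true and fitted weights. I write $a_n\lesssim b_n$ if, for some constant $C$, $a_n\le C(\log n)^Cb_n$ with probability tending to one.

The next lemma, proved in the Appendix, controls $Z(g)=P_n[Rwg]-\nu(g)$.

**Lemma 2.** Under assumption 1, $\Pr(\bar X_0\in H)\to1$, and $\sup_{\|g\|\le1}|\nu(g)-P_n[g]|\lesssim1/n$. Simultaneously for all differences $g$ of two convex functions from $H$ to $[0,1]$,

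$$|Z(g)|\lesssim\min\big\{n^{-1/2}+n^{-2/d},\ \sqrt{r_n}\,\|g\|_R+r_n\big\}.$$

**Proposition 6** (Distribution balancing in the sample): Under assumption 1, whatever the shape of $\pi$,

$$K_n(\hat s)-\inf_{s\in\mathcal C_\kappa}K_n(s)\lesssim n^{-1/2}+n^{-2/d}.\tag{12}$$

If $\sigma\in\mathcal C_\kappa$ for all large $n$, then $J_n=P_n[R(\hat w-w)(\hat s-\sigma)]$ satisfies

$$K_n(\hat s)\le J_n\lesssim r_n,\qquad 0\le T(\sigma+\kappa q)\lesssim r_n.\tag{13}$$

*Proof.* In the infimum, we may assume that $s\ge0$ and $K_n(s)\le K_n(0)\le\rho^{-1}\log(1/\rho)$. Every term of $K_n$ is nonnegative, so $s\le C\log n$ at each respondent. The same holds for $\hat s$ by proposition 5. By (11), both $s+\kappa q$ and $\hat s+\kappa q$ take values in $[0,C\log n]$ on $H$.

The quantity $L_n(s)-K_n(s)-Z(s)$ does not depend on $s$. Hence $K_n(\hat s)-K_n(s)\le Z(s-\hat s)$, and lemma 2 gives (12) after rescaling.

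For (13), the inequality $\phi(y)\le y(e^y-1)$ gives $K_n(\hat s)\le J_n$. Since $\hat s,\sigma\ge0$, we also have $\|\hat s-\sigma\|_R^2\le J_n$. By (9),

$$0\le T(\sigma+\kappa q)=T(\sigma-\hat s)=Z(\sigma-\hat s)-J_n.$$

Lemma 2 now gives $J_n+T(\sigma+\kappa q)\lesssim\sqrt{r_nJ_n}+r_n$, which implies (13). □

The infimum in (12) covers every logistic, probit, and log-linear fit on $X$, including fits chosen from the data.

### 4.4 Double robustness and efficiency

Let $m(x)=\mathbb E[Y\mid X=x]$. The semiparametric variance bound for $\mu$ is $\Sigma=\operatorname{Var}\{m(X)\}+\mathbb E[\operatorname{Var}(Y\mid X)/\pi(X)]$ (Hahn, 1998).

**Proposition 7** (Large sample properties): Suppose that assumption 1 holds.

(a) The estimator $\hat\mu$ is consistent if either $\sigma\in\mathcal C_\kappa$ for all large $n$ or $m$ is affine.

(b) Suppose that $d\le3$ and that, for some fixed $\eta>0$, both functions $\sigma+\kappa q\pm\eta m$ are continuous and convex for all large $n$. Then $\sqrt n(\hat\mu-\mu)\to\mathcal N(0,\Sigma)$ in distribution.

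(c) If $d\ge4$ and $Y=q(X)$, then, for some $c>0$, $\hat\mu-P_n[Y]\ge cn^{-2/d}$ with probability tending to one. Thus (b) fails for $d\ge4$.

When $m$ has a Lipschitz gradient and $\sigma$ is continuous, the convexity condition in (b) holds in each of these cases:

- $\kappa=0$ and $\sigma$ is strongly convex;
- $\kappa$ is any positive constant and $\sigma$ is convex, as in the logistic and probit models;
- $\kappa=\log n$ and $\sigma$ has a Lipschitz gradient.

*Proof.* (a) The mean value theorem gives

$$(\hat w-w)^2\le\max(\hat w,w)\,(\hat w-w)(\hat s-\sigma).\tag{14}$$

If $\sigma\in\mathcal C_\kappa$, then (13), (14), and the Cauchy–Schwarz inequality give $P_n[R|\hat w-w|]\le\{(1+1/\rho)J_n\}^{1/2}=o_p(1)$. Since $\mathbb E[|Y|\mid X]$ is bounded, $\hat\mu-P_n[RwY]=o_p(1)$, and consistency follows.

If $m$ is affine, mean balance gives $\hat\mu=P_n[m]+P_n[R\hat w(Y-m)]$. Given all $(X_i,R_i)$, the last term has mean zero and variance at most $A\max_iR_i\hat w_i/n$. By (9), $T(\hat s)=-\kappa T(q)\le0$. Lemma 2 and $\hat s\le\hat w$ then give

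$$P_n[R\hat w\log\hat w]\le\nu(\hat s)=P_n[Rw\hat s]-Z(\hat s)\le1/\rho+o_p(1).$$

Each term on the left is nonnegative, so $\max_iR_i\hat w_i=o_p(n)$. The variance therefore vanishes.

(b) Decompose

$$\hat\mu-\mu=P_n[m-\mu+Rw(Y-m)]+P_n[R(\hat w-w)(Y-m)]+T(m)+\{\nu(m)-P_n[m]\}.$$

The first term gives the stated limit by the central limit theorem. The fourth is $o_p(n^{-1/2})$ by lemma 2. For $d\le3$, we have $r_n\le2n^{-4/7}$. By (9) and (13),

$$\eta|T(m)|\le T(\sigma+\kappa q)\lesssim r_n,$$

so the third term is also $o_p(n^{-1/2})$.

For the second term, any respondent with $\hat w_i\ge ew_i$ satisfies $\hat w_i-w_i\le nJ_n$. Hence (14) gives

$$P_n[R(\hat w-w)^2]\le(e/\rho+nJ_n)J_n\lesssim r_n+nr_n^2\lesssim n^{-1/7}.$$

Given all $(X_i,R_i)$, the second term has mean zero and variance $o_p(1/n)$. This proves (b).

(c) For $x\in H$, let $g(x)$ be the minimum of $\sum_i\lambda_iq(X_i)$ over convex combinations of respondents with $\sum_i\lambda_iX_i=x$. By linear programming duality, $g$ is the restriction of a finite maximum of affine functions. Furthermore,

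$$g(x)-q(x)=\min_\lambda\tfrac12\sum_i\lambda_i|X_i-x|^2.$$

This difference vanishes at respondents and is at least $D(x)^2/2$, where $D$ is the distance to the nearest respondent. By (9),

$$T(q)=T(g)+\nu(g-q)\ge\nu(D^2)/2.$$

Condition on the response indicators and the respondents' covariates. The other covariates are then independent, with density at most $A/\Pr(R=0)$. The set $\{D\le c_1n^{-1/d}\}$ has volume at most $(2c_1)^d$. For small $c_1$, each nonrespondent therefore lies outside it with probability at least $1/2$.

It follows that $P_n[D^2]\ge c_2n^{-2/d}$ with probability tending to one. Since $\hat\mu-P_n[Y]=T(q)+\nu(q)-P_n[q]$, the first bound in lemma 2 completes the proof. □

## 5. Conclusions

With bounded covariates, the pattern in Katsumata's comparison holds for every Lipschitz parametric model with fewer parameters than support points: one of the three properties must be given up. The smallest closed model that keeps all three is the log-concave model, whose sample version is a convex program.

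The price is nonparametric estimation. Under assumption 1, the estimator is doubly robust in every fixed dimension, but its efficiency guarantee ends at three covariates. I have not studied its finite sample accuracy by simulation. Two questions remain open: how far outcome regression extends the range of efficiency, and how large a model must be when mean balance is required only up to a given tolerance.

## Appendix: proof of lemma 2

*Step 1: a region inside the hull.* Partition $(0,1)$ into the intervals $[2^{-k-1},2^{-k})$ and $[1-2^{-k},1-2^{-k-1})$, $k\ge1$. Their products partition the open cube into boxes $Q$. Call a box *large* if its volume $|Q|$ is at least $(\log n)^2/n$, and let $G$ be the union of the large boxes.

At most $(2\log_2n)^d$ boxes have all sides at least $1/n$, and the others have total volume at most $4d/n$. Hence $|G^c|\le C(\log n)^{d+2}/n$. By Markov's inequality, $P_n(G^c)\lesssim1/n$.

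Let $Q^+=\prod_j[a_j,b_j]$ be the concentric box with doubled sides. Its $2^d$ corner regions are the products whose $j$th factor is $[0,a_j]$ or $[b_j,1]$. Each has volume at least $2^{-d}|Q|$. The probability that some corner region of some large box contains no respondent is at most

$$(4\log_2n)^d\exp\{-\rho2^{-d}(\log n)^2/A\}\to0.$$

If every corner region contains a respondent, no hyperplane strictly separates a point of $Q^+$ from the respondents. Thus, with probability tending to one, $Q^+\subset H$ for every large $Q$.

*Step 2: pooling.* By step 1, $|\mathcal O|\lesssim1$, and $H$ contains any fixed compact subset of the open cube with probability tending to one. Both $\bar X_0$ and the mean $\bar X_{\mathcal I}$ over $\mathcal I$ converge in probability to the interior point $\mathbb E[X\mid R=0]$. With probability tending to one, $H$ therefore contains $\bar X_0$ and a ball of fixed radius around $\bar X_{\mathcal I}$.

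Since $|z_t-\bar X_{\mathcal I}|\le\sqrt d\,|\mathcal O|/(t|\mathcal I|)$ for $t>0$, the selected $t$ satisfies $t|\mathcal I|\le C|\mathcal O|$. The total mass moved by pooling is thus $\lesssim1/n$.

*Step 3: entropy.* Let $\mathcal G$ consist of the functions that vanish off $G$ and agree, on each large $Q$, with a difference of two convex functions from $Q^+$ to $[0,1]$. Include their squares as well.

After $Q$ is rescaled to a unit cube, these convex functions are uniformly Lipschitz on it. Bronshtein (1976) shows that uniformly bounded, uniformly Lipschitz convex functions on a cube have supremum-norm $\epsilon$-entropy at most $C\epsilon^{-d/2}$. Hence $\mathcal G$ has $2^{-k}$-nets $\mathcal N_k$ with

$$\log|\mathcal N_k|\le C(\log n)^d2^{kd/2}.$$

*Step 4: chaining.* Put $\xi_i=R_iw_i-1$ and $\|h\|_n^2=P_n[h^2]$. Given the covariates, Hoeffding's inequality yields

$$\Pr\big(|P_n[\xi h]|>t\|h\|_n\big)\le2e^{-2n\rho^2t^2}.$$

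Let $k_1=\lceil(2/d)\log_2n\rceil$. By a union bound,

$$|P_n[\xi h]|\lesssim n^{-1/2}2^{kd/4}\|h\|_n$$

simultaneously for all $k\le k_1$ and all $h$ in $\mathcal N_k$ or, for $k\ge1$, in $\mathcal N_k-\mathcal N_{k-1}$. Telescoping through the nearest net points from level $k_0$ to level $k_1$ gives, for every $h\in\mathcal G$,

$$|P_n[\xi h]|\lesssim n^{-1/2}2^{k_0d/4}\|h\|_n+n^{-1/2}\sum_{k=k_0}^{k_1}2^{k(d/4-1)}+2^{-k_1}.$$

The choices $k_0=0$ and $k_0=\lceil\frac2{d+4}\log_2n\rceil$ give

$$|P_n[\xi h]|\lesssim\min\big\{n^{-1/2}+n^{-2/d},\ \sqrt{r_n}\,\|h\|_n+r_n\big\}.\tag{15}$$

*Step 5: changing the norm.* For $g$ as in the lemma, set $h=g$ on $G$ and $h=0$ elsewhere. By step 1, $h$ and $h^2$ belong to $\mathcal G$. Applying (15) to $h^2$ and using $|h|\le1$,

$$\|h\|_n^2=P_n[Rwh^2]-P_n[\xi h^2]\lesssim\|g\|_R^2+\sqrt{r_n}\,\|h\|_n+r_n.$$

Hence $\|h\|_n\lesssim\|g\|_R+\sqrt{r_n}$. Finally, steps 1 and 2 give $|Z(g)-P_n[\xi h]|\lesssim1/n$. Substituting these bounds into (15) proves the lemma. □
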